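# The Optimal Tradeoff Between Minimax Regret and the Number of Policies in Uncertain MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

When the model of an environment becomes known only just before execution, a planner can prepare $k$ policies and then deploy the best one. Recent work optimizes such sets for uncertain Markov decision processes (UMDPs) and finds experimentally that regret falls quickly with $k$. We determine how quickly it must fall. Suppose the MDPs span an affine space of dimension $d$, their transition kernels span one of dimension $p$, and the effective horizon is $H=1/(1-\gamma)\ge2$. We prove that the worst-case normalized regret of the best $k$ policies is
$$\Theta\big(\min\{1,\;H^{p/d}k^{-2/d}\}\big).$$
The constants are absolute: they depend neither on $k,d,p,H$ nor on the numbers of states, actions, or MDPs. In particular, $(C H/\varepsilon)^{d/2}$ policies always achieve regret $\varepsilon$, about the square root of the number obtained by discretizing the models. A greedy algorithm attains the bound for all $k$ simultaneously, solving one MDP per policy. The lower bound holds even for randomized, history-dependent policies. The upper bound extends to polynomially parameterized and to sampled sets of MDPs.

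## 1 Introduction

A plan must often be fixed before the conditions of its use are known. If those conditions are revealed in time, it helps to have several plans ready. Each extra plan has a price, since someone has to check it, approve it, or learn to carry it out.

Lutz et al. (2026) formalize this situation as *$k$-adaptable policy synthesis*. A UMDP lists the possible environments, and one seeks $k$ policies such that each environment is served well by at least one of them. They show that the problem is NP-hard and solve it exactly by branch and bound. On their benchmarks, the first few policies remove most of the regret. They leave open how to trace the tradeoff between $k$ and regret efficiently, and how to handle very large or continuous sets of MDPs.

Behind these findings is a basic question: *how much regret can remain once $k$ policies are allowed?* Some structure is needed, since $k+1$ unrelated MDPs may each require their own policy. In applications, the MDPs often differ through a few shared quantities.

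**Example 1 (Maintenance and Power Management).** In the Maintenance benchmark of Lutz et al., the MDPs differ in two prices. In their Dynamic Power Management benchmark, they differ in one price and one arrival probability. Transitions and expected one-step rewards are affine in these quantities. Both UMDPs therefore have dimension two, however finely the parameter ranges are divided. In the first, no dimension affects the transitions. In the second, one does.

We show that these two numbers, the dimension $d$ and the transition dimension $p$, together with the horizon $H$, determine the worst-case tradeoff up to an absolute constant factor. For Example 1, normalized regret is $O(1/k)$ and $O(\sqrt H/k)$, respectively. The result also limits what can be inferred from experiments: with a single uncertain transition parameter, regret can stay above a constant for all $k\le\sqrt H$.

The contributions are (i) matching upper and lower bounds on the regret of $k$ policies, uniform in all parameters; (ii) a greedy algorithm that attains the upper bound for every $k$ in one run; and (iii) guarantees for continuous and sampled UMDPs.

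## 2 Related Work

To our knowledge, no earlier work determines this tradeoff when transitions are uncertain. Four lines of work are closest.

**Policy Sets for Uncertain MDPs.** Lutz et al. (2026) and Engelen et al. (2026) give algorithms, complexity results, and empirical regret curves for policy sets, but no general rate. Ge et al. (2025) cover the parameter space and apply a Lipschitz estimate. Combined with the simulation lemma (Kearns and Singh 2002), this approach gives $(C/\varepsilon)^dH^p$ policies. We halve both exponents and show that neither can be lowered further.

**Finite Adaptability.** Preparing $k$ solutions is an established idea in robust optimization (Bertsimas and Caramanis 2010). Buchheim and Kurtz (2017) and Kurtz (2024) bound how many solutions match the fully adaptive worst-case *value*. Small regret requires near-optimality in every scenario.

**Approximation of Convex Bodies.** When only rewards vary, the optimal value is a maximum of affine functions. The exponent $2/d$ is then the classical one for approximating convex bodies by polytopes (Dudley 1974; Bronshtein and Ivanov 1975). Greedy refinement is well known in that setting (Kamenev 1999) and in multi-objective planning (Roijers, Whiteson, and Oliehoek 2015). Barvinok (2014) controls the dependence on dimension with Chebyshev polynomials, and Naszódi, Nazarov, and Ryabogin (2020) do so with the reverse Santaló inequality. Both ideas influenced our proof. Gaubert, McEneaney, and Qu (2011) obtain the same exponent for semiconvex value functions. With uncertain transitions, convexity fails and second derivatives can be of order $H^2$, so a uniform curvature bound gives the wrong power of $H$.

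**Pluripotential Theory.** Our Lemma 1 is a variant, for bounded holomorphic functions, of a volume inequality of Baran (1995); see also Bedford and Taylor (1986). Our local norm is of the Dubiner type used by Dai and Prymak (2022) to construct polynomial meshes.

## 3 Preliminaries

**Markov Decision Processes.** An MDP $M=(S,A,T,R,\gamma,\mu)$ has finite state and action sets, a transition kernel $T$, rewards $R(s,a,s')\in[0,1]$, a discount factor $\gamma\in(0,1)$, and an initial distribution $\mu$. We write $H=1/(1-\gamma)$.

**Policies.** Policies are deterministic and memoryless unless stated otherwise. We use the normalized value
$$V(M,\pi)=(1-\gamma)\,\mathbb E_{M,\pi}\sum_{t\ge0}\gamma^tR(s_t,a_t,s_{t+1})\in[0,1],$$
and put $V^\star(M)=\max_\pi V(M,\pi)$. For unnormalized values, multiply every regret by $H$ times the range of the rewards.

**Uncertain MDPs.** A UMDP $\mathcal M$ is a nonempty compact set, for instance a finite set, of MDPs with common $S,A,\gamma$. Its *dimension* is the affine dimension of the set of vectors $(T,R,\mu)$. Its *transition dimension* is the affine dimension of the set of vectors $T$. We say that $\mathcal M$ has *type* $(d,p)$ if these are at most $d$ and $p$, where $d\ge1$ and $0\le p\le d$. Probabilities may be arbitrarily small, and supports may differ between MDPs.

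**Regret.** Let $\operatorname{reg}(M,\pi)=V^\star(M)-V(M,\pi)$. For a set $\Pi$ of policies, let $\operatorname{reg}(M,\Pi)=\min_{\pi\in\Pi}\operatorname{reg}(M,\pi)$. The optimum of $k$-adaptable policy synthesis is
$$\operatorname{reg}_k(\mathcal M)=\min_{1\le|\Pi|\le k}\ \max_{M\in\mathcal M}\operatorname{reg}(M,\Pi).$$

The letters $c,C$, with or without subscripts, denote positive absolute constants.

## 4 The Tradeoff Between Policies and Regret

> **Problem 1 (Worst-Case Tradeoff).** Given $k,d,p,\gamma$, determine the supremum of $\operatorname{reg}_k(\mathcal M)$ over all UMDPs of type $(d,p)$ with discount factor $\gamma$.

The main result answers this up to a constant factor.

**Theorem 1 (Optimal Tradeoff).** *Let $k,d\ge1$ and $0\le p\le d$.*

*(a) Every UMDP of type $(d,p)$ satisfies*
$$\operatorname{reg}_k(\mathcal M)\le C\min\{1,H^{p/d}k^{-2/d}\}.$$

*(b) For every $\gamma\in[\frac12,1)$, some finite UMDP of type $(d,p)$ satisfies*
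$$\operatorname{reg}_k(\mathcal M)\ge c\min\{1,H^{p/d}k^{-2/d}\},$$
*even if randomized, history-dependent policies are allowed.*

*Proof sketch.* Part (a) follows from Theorem 2 below. For (b), the first action announces a guess of the parameters. The MDP then tests the guess on about $H$ coin flips and pays according to a proper scoring rule. Appendix B gives the full proof. ∎

Thus each dimension of uncertainty multiplies the required number of policies by about $\varepsilon^{-1/2}$. Each dimension that affects transitions costs a further factor $\sqrt H$.

## 5 Algorithm for the Optimal Tradeoff

We first describe the algorithm, then bound how often a new policy can be needed, and finally derive the guarantees.

### 5.1 Worst-First Synthesis

**Algorithm 1: WorstFirst**

1. Set $\Pi_1=\{\pi_1\}$, where $\pi_1$ is optimal for an arbitrary $M_1\in\mathcal M$.
2. For $k=1,2,\dots$:
   - choose $M_{k+1}\in\mathcal M$ maximizing $\operatorname{reg}(M,\Pi_k)$;
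   - compute an optimal policy $\pi_{k+1}$ for $M_{k+1}$;
   - set $\Pi_{k+1}=\Pi_k\cup\{\pi_{k+1}\}$.

For finite $\mathcal M$, the optimal values are computed once. Each round then takes one MDP solution and $|\mathcal M|$ policy evaluations, so the algorithm runs in polynomial time. It needs neither $d$, $p$, nor a parameterization.

### 5.2 How Often a New Policy Is Needed

Call $(M_1,\pi_1),\dots,(M_N,\pi_N)$, with $M_i\in\mathcal M$, an *$\varepsilon$-sequence* if
$$\operatorname{reg}(M_i,\pi_i)\le\varepsilon/2\ \text{ for all }i,\qquad \operatorname{reg}(M_j,\pi_i)>\varepsilon\ \text{ for all }i<j.$$

**Proposition 1 (Length of $\varepsilon$-Sequences).** *Let $0<\varepsilon\le1$, and let $N$ be the length of an $\varepsilon$-sequence in $\mathcal M$.*

*(a) If $\mathcal M$ has type $(d,p)$, then $N\le(C/\varepsilon)^{d/2}H^{p/2}$.*

*(b) If $\mathcal M=\{M_\theta:\theta\in[-1,1]^d\}$ and all entries of $T,R,\mu$ are polynomials in $\theta$ of total degree at most $D\ge1$, then $N\le(CD^2H/\varepsilon)^{d/2}$.*

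*Proof sketch.* An imaginary perturbation of a probability vector increases its $\ell_1$ norm only to second order. Policy values therefore stay bounded on a complex neighborhood of the parameter set, of width $H^{-1/2}$ in suitable coordinates.

To each $M_i$ we attach a convex body $Q_i$, built from the value gradients of its near-optimal policies. Neighborhoods of the $M_i$ shaped like the polar bodies of the $Q_i$ are disjoint. The reverse Santaló inequality bounds from below the product of the volumes of $Q_i$ and its neighborhood. A complex Monge–Ampère estimate bounds the sum of these products from above. Appendix A gives the full proof. ∎

### 5.3 Guarantees

**Theorem 2 (Regret of WorstFirst).** *On a UMDP of type $(d,p)$, for every $k\ge1$,*
$$\max_{M\in\mathcal M}\operatorname{reg}(M,\Pi_k)\le CH^{p/d}k^{-2/d}.$$
*In the setting of Proposition 1(b), the bound is $CD^2Hk^{-2/d}$.*

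*Proof.* Let $\varepsilon_k\le1$ be the left-hand side. It is nonincreasing in $k$. If $0<\varepsilon<\varepsilon_k$, then $\operatorname{reg}(M_j,\pi_i)\ge\varepsilon_{j-1}>\varepsilon$ for $i<j\le k+1$. The first $k+1$ pairs thus form an $\varepsilon$-sequence. Apply Proposition 1, solve for $\varepsilon$, and let $\varepsilon\uparrow\varepsilon_k$. ∎

In a continuous UMDP, the worst-served MDP may be hard to find. Since Proposition 1 holds for MDPs arriving in any order, samples can be used instead.

**Corollary 1 (Sampling).** *Process MDPs from $\mathcal M$ one at a time. Whenever no stored policy has regret at most $\varepsilon$ on the current MDP, store an $\varepsilon/2$-optimal policy for it. At most $N_\varepsilon$ policies are ever stored, where $N_\varepsilon$ is the bound of Proposition 1. After $n$ independent draws from any distribution, the probability that the stored set has regret above $\varepsilon$ on a fresh draw is at most $N_\varepsilon/(n+1)$.*

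*Proof.* The additions form an $\varepsilon$-sequence. The probability that draw $t$ causes an addition is nonincreasing in $t$, because the stored set only grows. These probabilities sum to at most $N_\varepsilon$. ∎

## 6 Conclusion and Outlook

The worst-case benefit of preparing $k$ policies is governed by the dimension of the uncertainty, its transition dimension, and the horizon. Exact search, memory, and randomization can improve the worst-case guarantee of WorstFirst by at most a constant factor.

Our constants are large and have not been optimized, so the theorem describes scaling and does not predict benchmark values at $k=2$. On an individual UMDP, exact search can also do much better than WorstFirst. Sharp constants for small $d$ and a matching lower bound in the degree $D$ remain open.

## Appendix A: Proof of Proposition 1

We prove a volume inequality (Lemma 1), deduce a packing bound for holomorphic functions (Lemma 2), and apply it to policy values.

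We abbreviate plurisubharmonic to psh, and extend $\langle\cdot,\cdot\rangle$ bilinearly to $\mathbb C^d$. Let $G$ be the Green function of $[-1,1]$, given by $G(\cos\omega)=|\operatorname{Im}\omega|$. It is continuous and subharmonic on $\mathbb C$, and vanishes exactly on $[-1,1]$. The set $\{G\le t\}$ is the filled ellipse with semiaxes $\cosh t$ and $\sinh t$. Comparing semiaxes gives, for $s\ge0$,
$$\sinh G(\zeta)\le|\zeta|\le\cosh G(\zeta),\qquad G(\zeta\cosh s)\le G(\zeta)+s.\tag{1}$$

We use the reverse Santaló inequality (Bourgain and Milman 1987) in the form proved by Kuperberg (2008). For an origin-symmetric convex body $Q\subset\mathbb R^d$ with polar $Q^\circ=\{v:\langle y,v\rangle\le1\ \forall y\in Q\}$,
$$\operatorname{vol}(Q)\operatorname{vol}(Q^\circ)\ge\pi^d/d!.\tag{2}$$

### A.1 A Volume Inequality

**Lemma 1 (Gradient Volume).** *Let $\Lambda\ge0$ be continuous and psh on $\mathbb C^n$, with $\Lambda(z)\le\max_lL_l\log^+|z_l|+O(1)$ for positive integers $L_l$. Let $g_\alpha$ be finitely many holomorphic functions on $\{\Lambda<1\}$, real at real points, and let $\omega_\alpha>0$ satisfy $\omega_\alpha G(g_\alpha)\le3$ there. Let $E\subset\mathbb R^n$ be an open set on which $\Lambda=0$ and all $|g_\alpha|<1$. For $x\in E$ put*
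$$P_x=\operatorname{conv}\Big\{\pm\frac{\omega_\alpha\nabla g_\alpha(x)}{\sqrt{1-g_\alpha(x)^2}}\Big\}_\alpha .$$
*Then*
$$\int_E\operatorname{vol}(P_x)\,dx\le\frac{(24\pi)^n}{n!}\prod_lL_l.$$

*Proof.* Write $\mathrm{MA}(\Phi)=\det(\partial^2\Phi/\partial z_l\partial\bar z_{l'})$, which is nonnegative for smooth psh $\Phi$.

*Step 1: total mass.* We recall a standard bound. Suppose $\Phi$ is continuous and psh on $\mathbb C^n$, smooth on an open set $O$, and $\Phi\le12\max_lL_l\log^+|z_l|+O(1)$. Then
$$\int_O\mathrm{MA}(\Phi)\le\frac{(6\pi)^n}{n!}\prod_lL_l.\tag{3}$$

By mollification and Fatou's lemma, it suffices to treat $\Phi$ smooth everywhere. For $\Psi=6\log(1+\sum_l|z_l|^{2L_l})$, the integral of $\mathrm{MA}(\Psi)$ over $\mathbb C^n$ equals the right side of (3). Indeed, $\mathrm{MA}(\log(1+|z|^2))$ has integral $\pi^n/n!$, and $z\mapsto(z_l^{L_l})_l$ has degree $\prod_l L_l$.

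Given a ball and $\lambda>1$, choose $b$ with $\lambda\Psi-b<\Phi-1$ on that ball. A regularized maximum of $\Phi$ and $\lambda\Psi-b$ is smooth and psh. It equals $\Phi$ on the ball and $\lambda\Psi-b$ outside a compact set. By Stokes' theorem, its total mass is that of $\lambda\Psi$. Letting $\lambda\downarrow1$ and enlarging the ball proves (3).

*Step 2: a test function.* On $\{\Lambda<1\}$ define
$$\Phi_\nu=\frac1\nu\log\sum_\alpha2\cosh\big(\nu\omega_\alpha G(g_\alpha)\big).$$
This is a convex nondecreasing function of nonnegative psh functions, so it is psh. For large $\nu$ we have $0\le\Phi_\nu\le6$. The function equal to $\max\{\Phi_\nu,12\Lambda-3\}$ on $\{\Lambda<1\}$ and to $12\Lambda-3$ on $\{\Lambda>3/4\}$ is therefore well defined and psh on $\mathbb C^n$. It has the growth required in Step 1, and it agrees with $\Phi_\nu$ on
$$O=\{\Lambda<1/4,\ |g_\alpha|<1\ \forall\alpha\}\supset E.$$
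On $O$,
$$\Phi_\nu=\nu^{-1}\log\sum_h e^{\nu\operatorname{Im}h},$$
where $h$ ranges over the holomorphic functions $\pm\omega_\alpha\arccos g_\alpha$. So $\Phi_\nu$ is smooth on $O$, and (3) applies. Its complex Hessian is $\nu/4$ times the covariance matrix of $\nabla h$ under weights proportional to $e^{\nu\operatorname{Im}h}$.

*Step 3: the limit.* Substitute $z=x+i\eta/\nu$ with $x\in E$ and $\eta\in\mathbb R^n$. The Jacobian is $\nu^{-n}$. For fixed $(x,\eta)$, the point $z$ lies in $O$ for large $\nu$, and $\nu\operatorname{Im}h(z)\to\langle\nabla h(x),\eta\rangle$. Hence
$$\nu^{-n}\mathrm{MA}(\Phi_\nu)(z)\to4^{-n}\det\nabla^2\psi_x(\eta),\qquad \psi_x(\eta)=\log\sum_he^{\langle\nabla h(x),\eta\rangle}.$$
If $P_x=\operatorname{conv}\{\nabla h(x)\}_h$ has interior, then $\nabla\psi_x$ is a diffeomorphism of $\mathbb R^n$ onto that interior, as for any finite exponential family. So $\int\det\nabla^2\psi_x\,d\eta=\operatorname{vol}(P_x)$. Otherwise both sides vanish. Fatou's lemma and (3) now give the claim. ∎

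### A.2 A Packing Bound

**Lemma 2 (Packing).** *Let finitely many vectors $a_j$ span $\mathbb R^d$. Let $w_j\ge1$, and let $W_1,\dots,W_d$ be positive integers with $w_j\le W_l$ whenever coordinate $l$ of $a_j$ is nonzero. Put*
$$K=\{x\in\mathbb R^d:|\langle a_j,x\rangle|\le1\ \forall j\},\qquad \mathcal D=\{z\in\mathbb C^d:w_jG(\langle a_j,z\rangle)<1\ \forall j\}.$$
*Let $\mathcal G$ be a finite set of holomorphic functions on $\mathcal D$, real at real points and bounded by $1/4$ in modulus. At real points write $F=\max_{f\in\mathcal G}f$ and $\rho_f=F-f$. Suppose $0<\varepsilon\le1/4$, and that $\theta_1,\dots,\theta_N\in K$ and $f_1,\dots,f_N\in\mathcal G$ satisfy*
$$\rho_{f_i}(\theta_i)\le\varepsilon/2,\qquad\rho_{f_i}(\theta_{i'})>\varepsilon\quad(i<i').$$
*Then $N\le(C_0/\varepsilon)^{d/2}\prod_lW_l$.*

*Proof.* Let $\mathcal F=\operatorname{conv}\mathcal G$, and use the notation $\rho_f\ge0$ also for $f\in\mathcal F$.

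*Step 1: a local norm.* Put
$$b_j=\frac{a_j}{\cosh(1/(2w_j))},\qquad u(z)=\max_j2w_jG(\langle b_j,z\rangle).$$
By (1), $\{u<1\}\subset\mathcal D$. On $U=\{x\in\mathbb R^d:|\langle b_j,x\rangle|<1\ \forall j\}$ define
$$\sigma_j(x)=\sqrt{1-\langle b_j,x\rangle^2},\qquad\|v\|_x=\max_j\frac{w_j|\langle b_j,v\rangle|}{\sigma_j(x)},\qquad B_x=\operatorname{conv}\Big\{\pm\frac{w_jb_j}{\sigma_j(x)}\Big\}_j.$$
For real $v$, the norm $\|v\|_x$ is the support function of $B_x$.

Fix $\theta\in K$ and write $\sigma_j=\sigma_j(\theta)$. Then $\sigma_j\ge\tanh(1/(2w_j))\ge1/(4w_j)$. If $v\in\mathbb C^d$ and $\|v\|_\theta\le1/16$, then
$$|\langle b_j,v\rangle|\le\frac{\sigma_j}{16w_j}\le\frac{\sigma_j^2}4,\qquad\text{so}\qquad\big|1-\langle b_j,\theta+v\rangle^2-\sigma_j^2\big|\le\tfrac9{16}\sigma_j^2.$$
Integrating the derivative of $\arccos$ along the segment gives
$$G(\langle b_j,\theta+v\rangle)\le2|\langle b_j,v\rangle|/\sigma_j\le1/(8w_j).$$
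Thus $u(\theta+v)<1$. If $v$ is real, then also $\theta+v\in U$ and $\sigma_j(\theta+v)\le2\sigma_j$, so
$$B_\theta\subset2B_{\theta+v}.\tag{4}$$
For $f,g\in\mathcal F$ and $\|x-\theta\|_\theta\le1/32$, Cauchy's estimate on a bidisc of radii $1/64$ gives
$$|\nabla^2(f-g)(x)[v,v']|\le2^{11}\|v\|_\theta\|v'\|_\theta.\tag{5}$$

*Step 2: disjoint regions.* For $x\in U$ let
$$\Delta_x^\delta=\{\nabla(f-g)(x):f,g\in\mathcal F,\ \rho_f(x)\le\delta,\ \rho_g(x)\le\delta\}.$$
This set is compact, convex, and symmetric. With $\tau=2^{-12}$, define
$$Q_i=\Delta_{\theta_i}^\varepsilon+\sqrt\varepsilon B_{\theta_i},\qquad\Omega_i=\theta_i+\tau\varepsilon\operatorname{int}Q_i^\circ.$$
Write $\theta=\theta_i$ and let $x=\theta+v\in\Omega_i$. Then $\|v\|_\theta\le\tau\sqrt\varepsilon$, so $x\in U$. Also $|\langle y,v\rangle|\le\tau\varepsilon$ for all $y\in\Delta_\theta^\varepsilon$.

Choose $g\in\mathcal G$ with $\rho_g(\theta)=0$. Let $f\in\mathcal F$ and $\rho=\rho_f(\theta)$. The mixture $g+\frac\varepsilon{\varepsilon+\rho}(f-g)$ is within $\varepsilon$ of $F$ at $\theta$. Hence $|\langle\nabla(f-g)(\theta),v\rangle|\le\tau(\varepsilon+\rho)$. By (5), the Taylor remainder of $f-g$ is at most $2^{10}\tau^2\varepsilon\le\tau\varepsilon$. Therefore
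$$|(g-f)(x)-\rho|\le\tau(2\varepsilon+\rho).$$
Applying this to an $f$ that attains $F(x)$ shows $0\le\rho_g(x)\le2\tau\varepsilon$. Since $\rho_f=\rho_g+(g-f)$, we obtain
$$|\rho_f(x)-\rho_f(\theta_i)|\le\tau\big(4\varepsilon+\rho_f(\theta_i)\big)\qquad(f\in\mathcal F,\ x\in\Omega_i).\tag{6}$$

The regions $\Omega_i$ are disjoint. Indeed, if $x\in\Omega_i\cap\Omega_{i'}$ with $i<i'$, then (6) gives both $\rho_{f_i}(x)\le(\frac12+5\tau)\varepsilon$ and $\rho_{f_i}(x)>(1-5\tau)\varepsilon$, a contradiction.

We also have
$$Q_i\subset\Delta_x^{2\varepsilon}+4\sqrt\varepsilon B_x\qquad(x\in\Omega_i).\tag{7}$$
To see this, take $f,g\in\mathcal F$ with $\rho_f(\theta_i),\rho_g(\theta_i)\le\varepsilon$. By (6), $\rho_f(x),\rho_g(x)\le2\varepsilon$. By (5), the gradients of $f-g$ at $\theta_i$ and $x$ differ by an element of $\sqrt\varepsilon B_{\theta_i}$. So $Q_i\subset\Delta_x^{2\varepsilon}+2\sqrt\varepsilon B_{\theta_i}$, and (4) gives (7).

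Finally, (2) and $d!\le d^d$ give
$$Z:=\sum_{i=1}^N\operatorname{vol}(\Omega_i)\operatorname{vol}(Q_i)\ge N(\pi\tau\varepsilon/d)^d.\tag{8}$$

*Step 3: an upper bound on $Z$.* We apply Lemma 1 to a thin layer above the graph of $F$. The extra coordinate would cost a factor $\varepsilon^{-1/2}$. To remove this loss, we share the coordinate among $m$ copies of the problem and let $m\to\infty$.

Let $n=md+1$, with variables $z_1,\dots,z_m\in\mathbb C^d$ and $t\in\mathbb C$. Take
$$\Lambda=\max\{u(z_1),\dots,u(z_m),\log^+|t|\}.$$
By (1), its growth exponents can be taken as $2W_l$ in each block and $1$ for $t$. Use two families of functions:

- $\langle b_j,z_r\rangle$ with weight $w_j$, for all $j$ and $r\le m$;
- $g_\varphi=1-t+\frac1m\sum_r\varphi_r(z_r)$ with weight $1$, for all $\varphi\in\mathcal G^m$.

On $\{\Lambda<1\}$ we have $w_jG(\langle b_j,z_r\rangle)<1/2$. We also have $|g_\varphi|<4$, so $G(g_\varphi)<3$. Let
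$$E=\Big\{(x_1,\dots,x_m,t):\ x_r\in\bigcup_i\Omega_i,\ \ \varepsilon<t-\frac1m\sum_rF(x_r)<2\varepsilon\Big\}.$$
On $E$ we have $\Lambda=0$ and $s_\varphi:=1-g_\varphi\in(0,1]$. All hypotheses of Lemma 1 hold.

Fix a point of $E$ with $x_r\in\Omega_{i_r}$, and let $P$ be the polytope of Lemma 1 at that point. The first family gives
$$\tfrac1m\prod_rB_{x_r}\times\{0\}\subset P.$$
Since $1-g_\varphi^2\le2s_\varphi$, the second gives $\nabla g_\varphi\in\sqrt{2s_\varphi}\,P$. This extends to all $\varphi\in\mathcal F^m$, by convexity of $P$ and concavity of the square root.

If $\rho_{\varphi_r}(x_r)\le2\varepsilon$ for every $r$, then $s_\varphi\le4\varepsilon$, and hence $\nabla g_\varphi\in3\sqrt\varepsilon P$. Subtracting two such gradients yields
$$\tfrac1m\prod_r\Delta_{x_r}^{2\varepsilon}\times\{0\}\subset6\sqrt\varepsilon P.$$
By (7), $P$ therefore contains $(10m\sqrt\varepsilon)^{-1}\prod_rQ_{i_r}\times\{0\}$. It also contains a point $\nabla g_\varphi/(3\sqrt\varepsilon)$, whose last coordinate is $-1/(3\sqrt\varepsilon)$. The pyramid they span gives
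$$\operatorname{vol}(P)\ge\frac1{3n\sqrt\varepsilon}\prod_r\frac{\operatorname{vol}(Q_{i_r})}{(10m\sqrt\varepsilon)^d}.$$
Integrate over $E$, using that the $\Omega_i$ are disjoint. Lemma 1 gives
$$\frac{\sqrt\varepsilon}{3n}\Big(\frac Z{(10m\sqrt\varepsilon)^d}\Big)^m\le\frac{(24\pi)^n}{n!}\Big(2^d\prod_lW_l\Big)^m.$$
Use $n!\ge(md/e)^{md}$, take $m$-th roots, and let $m\to\infty$. The result is
$$Z\le(480\pi e\sqrt\varepsilon/d)^d\prod_lW_l.$$
Together with (8), this proves the lemma with $C_0=(480e/\tau)^2$. ∎

### A.3 Proof of Part (a)

We may replace $\mathcal M$ by $\{M_1,\dots,M_N\}$ and let $d,p$ be its exact dimensions, since the claimed bound is monotone in both. If $d=0$, then $N=1$. Otherwise identify the affine hull with $\mathbb R^d$, and let $X=\operatorname{conv}\{M_i\}_i$.

*Symmetrization.* A uniform point of $X$ lies in $(M_i+X)/2$ with probability $2^{-d}$. So some interior point lies in at least $2^{-d}N$ of these sets. Make it the origin and keep only the corresponding indices. They still form an $\varepsilon$-sequence, and each kept $M_i$ has $-M_i\in X$.

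Every entry $q$ of $T$, $R$, or $\mu$ is an affine function that is nonnegative on $X$. Unless it vanishes identically, it has the form
$$q(x)=q(0)(1+\langle a_q,x\rangle),\qquad q(0)>0.$$
Each kept $M_i$ satisfies $|\langle a_q,M_i\rangle|\le1$. The vectors $a_q$ span $\mathbb R^d$, because the entries determine the MDP. Those belonging to $T$ span a subspace of dimension $p$. Choose coordinates in which they are supported on the first $p$ positions.

Give the entries of $T$ weight $w=\lceil2\sqrt H\rceil$ and all other entries weight $1$. Set $W_l=w$ for $l\le p$ and $W_l=1$ otherwise.

*Bounded values.* Let $z\in\mathcal D$, and write $\langle a_q,z\rangle=\zeta=\cos(\alpha+i\beta)$, where $|\beta|<1/w_q$. Since $|1+\zeta|=\cos\alpha+\cosh\beta$,
$$|1+\zeta|-\operatorname{Re}(1+\zeta)=(\cosh\beta-1)(1-\cos\alpha)\le2\beta^2.$$
Each row of $T_z$ sums to $1$, also for complex $z$. Summing the last inequality with weights $T_0(s'\mid s,a)$ therefore gives the first bound below. The other two follow from $|1+\zeta|\le1+\cosh1\le3$:
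$$\sum_{s'}|T_z(s'\mid s,a)|\le1+\frac1{2H},\qquad\|\mu_z\|_1\le3,\qquad|R_z|\le3.\tag{9}$$

For a policy $\pi$, let $P_z$ and $r_z$ be its transition matrix and its vector of expected one-step rewards. By (9), $\gamma\|P_z\|_\infty\le1-(1-\gamma)/2$ and $\|r_z\|_\infty\le9/2$. Hence
$$V(z,\pi)=(1-\gamma)\sum_{t\ge0}\gamma^t\mu_z^\top P_z^tr_z$$
converges uniformly on $\mathcal D$, is holomorphic, and is bounded by $27$.

Apply Lemma 2 to $\mathcal G=\{V(\cdot,\pi)/108\}_\pi$, with $\varepsilon/108$ in place of $\varepsilon$. It gives
$$2^{-d}N\le(108C_0/\varepsilon)^{d/2}(3\sqrt H)^p,$$
which proves (a). ∎

### A.4 Proof of Part (b)

Let the $a_j$ be the unit vectors, and set all $w_j$ and $W_l$ to $w=\lceil15D\sqrt H\rceil$. It suffices to verify (9), since Lemma 2 then applies as above. Let $(q_s)_s$ be any of the probability vectors $T(\cdot\mid\cdot,\cdot)$, $\mu$, or $(R,1-R)$, with the state and action arguments fixed.

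Put $t=1/w$. Every $z\in\mathcal D$ has coordinates $z_j=\alpha_j\cosh t+i\beta_j\sinh t$ with $\alpha_j^2+\beta_j^2\le1$. The curve $x(\omega)=\alpha\cos\omega+\beta\sin\omega$ lies in $[-1,1]^d$ for real $\omega$, and $x(it)=z$.

Thus $q_s(x(\omega))$ is a nonnegative trigonometric polynomial of degree at most $D$. By the Fejér–Riesz theorem, it equals $\Gamma_s(\omega)\overline{\Gamma_s(\bar\omega)}$, where $\Gamma_s$ is a polynomial of degree at most $D$ in $e^{i\omega}$.

The vector $\Gamma(\omega)$ has Euclidean norm $1$ for real $\omega$. The maximum principle gives $\|\Gamma(\omega)\|_2\le e^{D|\operatorname{Im}\omega|}$. Cauchy's estimate then gives $\|\Gamma'(\omega)\|_2\le e^2D$ for $|\operatorname{Im}\omega|\le1/D$. Using $|a||b|-\operatorname{Re}(a\bar b)\le\frac12|a-b|^2$, we conclude that
$$\sum_s|q_s(z)|-1\le\tfrac12\|\Gamma(it)-\Gamma(-it)\|_2^2\le2e^4D^2t^2\le\frac1{2H}.$$
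This implies (9). ∎

## Appendix B: Proof of Theorem 1(b)

We first show that a bounded payment can detect an error of order $n^{-1/2}$ in the announced bias of a coin. The payment is a rescaled quadratic (Brier) score.

**Lemma 3 (Scoring Rule).** *For each $n\ge1$ there is a function $\operatorname{sc}:[\frac14,\frac34]\times\{0,\dots,n\}\to[0,1]$ such that, for $\theta,\phi\in[\frac14,\frac34]$ and $X\sim\operatorname{Bin}(n,\theta)$,*
$$\mathbb E[\operatorname{sc}(\theta,X)-\operatorname{sc}(\phi,X)]\ge c_1\min\{1,n(\theta-\phi)^2\}.$$

*Proof.* Let $b_\phi$ be the mass function of $\operatorname{Bin}(n,\phi)$. Its largest value over $\phi\in[\frac14,\frac34]$ is $\beta=O(n^{-1/2})$. Define
$$\operatorname{sc}(\phi,x)=\frac{2b_\phi(x)-\|b_\phi\|_2^2+\beta}{3\beta}\in[0,1].$$
The expected difference equals $\|b_\theta-b_\phi\|_2^2/(3\beta)$. Put $h=|\theta-\phi|$.

Suppose $h\sqrt n>2$. By Chebyshev's inequality, the set $\{x:|x-n\theta|\le\sqrt n\}$ has mass at least $3/4$ under $b_\theta$ and at most $1/4$ under $b_\phi$. It contains at most $3\sqrt n$ integers. Cauchy–Schwarz gives $\|b_\theta-b_\phi\|_2^2\ge1/(12\sqrt n)$.

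Suppose $h\sqrt n\le2$. Let $\chi_\theta(t)=1-\theta+\theta e^{it}$ for $0\le t\le n^{-1/2}$. Then $|\chi_\theta|^2\ge1-t^2/4$, so $|\chi_\theta|^{2n}\ge3/4$. Moreover,
$$\partial_\theta\arg\chi_\theta=\sin t/|\chi_\theta|^2\in[t/2,\,4t/3].$$
The arguments of $\chi_\theta^n$ and $\chi_\phi^n$ thus differ by some $\alpha\in[nht/2,\,8/3]$. Hence
$$|\chi_\theta^n-\chi_\phi^n|^2\ge3\sin^2(\alpha/2)\ge3(nht)^2/(4\pi^2).$$
Parseval's identity gives $\|b_\theta-b_\phi\|_2^2\ge\sqrt n\,h^2/(8\pi^3)$.

In both cases, dividing by $3\beta$ proves the claim. ∎

We use two published results.

- **Kashin (1977).** There is an absolute $\kappa\in(0,1]$ such that, for each $p\ge1$, some $p$-dimensional subspace $Y\subset\mathbb R^{2p}$ satisfies $\|v\|_1\ge\kappa\sqrt{2p}\,\|v\|_2$ for all $v\in Y$.
- **Vaaler (1979).** Every section of $[-\frac12,\frac12]^{2p}$ by a $p$-dimensional linear subspace has $p$-dimensional volume at least $1$.

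*Proof of Theorem 1(b).* Set
$$n=\lceil H\rceil,\qquad\delta=\min\{1,\tfrac1{24}H^{p/(2d)}k^{-1/d}\}.$$

*Transition parameters.* Let $\Theta$ be a maximal subset of $(\frac12\mathbf 1+Y)\cap[\frac14,\frac34]^{2p}$ with pairwise Euclidean distances at least $\delta\sqrt{2p/n}$. The section has volume at least $2^{-p}$. It is covered by the $p$-dimensional balls of that radius around $\Theta$. The unit ball has volume at most $(2\pi e/p)^{p/2}$, so each of these balls has volume at most $(6\delta/\sqrt n)^p$. Hence
$$|\Theta|\ge(\sqrt H/(12\delta))^p.$$

Let $v$ be the difference of two distinct points of $\Theta$, and let $\sigma=\|v\|_2/\sqrt{2p}\ge\delta/\sqrt n$. Let $\lambda$ be the fraction of coordinates with $|v_l|\ge\kappa\sigma/2$. By Kashin's inequality and Cauchy–Schwarz,
$$\kappa\sigma\le\|v\|_1/(2p)\le\kappa\sigma/2+\sigma\sqrt\lambda.$$
So $\lambda\ge\kappa^2/4$, and
$$\frac1{2p}\sum_l\min\{1,nv_l^2\}\ge\frac{\kappa^4\delta^2}{16}.\tag{10}$$

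*Reward parameters.* Let $\Xi$ be a maximal $\delta$-separated subset of the Euclidean unit ball of $\mathbb R^{d-p}$. Then $|\Xi|\ge\delta^{-(d-p)}$. If $p=0$ or $p=d$, the corresponding set $\Theta$ or $\Xi$ is a single point. In all cases,
$$|\Theta||\Xi|\ge H^{p/2}(12\delta)^{-d}\ge2^dk>k.$$

*The UMDP.* There is one MDP $M_{\theta,\eta}$ for each $(\theta,\eta)\in\Theta\times\Xi$, and the action set is also $\Theta\times\Xi$. All MDPs start in the same state and proceed as follows.

1. The first action $(\phi,\xi)$ is recorded in the state, together with a uniformly drawn index $l\in\{1,\dots,2p\}$. Later actions have no effect.
2. In each of the next $n$ steps, a coin of bias $\theta_l$ is flipped. The state records the number of flips and the number $X$ of heads.
3. The resulting state is absorbing, with reward per step
$$\tfrac12\operatorname{sc}(\phi_l,X)+\tfrac18\big(3+2\langle\xi,\eta\rangle-\|\xi\|_2^2\big)\in[0,1].$$

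All other rewards are zero. If $p=0$, omit the index, the flips, and the first reward term. Transitions are affine in $\theta$ and rewards are affine in $\eta$, so the UMDP has type $(d,p)$.

*Regret.* Since $\gamma\ge\frac12$, we have $\gamma^{n+1}\ge\gamma^{H+2}\ge1/16$. By Lemma 3, the value of first action $(\phi,\xi)$ in $M_{\theta,\eta}$ falls short of that of $(\theta,\eta)$ by at least
$$\frac1{16}\Big(\frac{c_1}{4p}\sum_l\min\{1,n(\theta_l-\phi_l)^2\}+\frac18\|\xi-\eta\|_2^2\Big),$$
where the sum is absent if $p=0$. By (10) and the separation of $\Xi$, this is at least $c_2\delta^2$ whenever $(\phi,\xi)\ne(\theta,\eta)$.

Any policy, including a randomized, history-dependent one, chooses at most one first action with probability above $1/2$. Its distribution over first actions is the same in every MDP. Given $k$ policies, there is therefore an action $(\theta,\eta)$ that each of them chooses with probability at most $1/2$. In $M_{\theta,\eta}$, all $k$ policies have regret at least
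$$c_2\delta^2/2\ge c\min\{1,H^{p/d}k^{-2/d}\}.\qquad∎$$
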